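# An elementary method for generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove, without the KKM lemma or any fixed point theorem, the existence theorem of Ansari and Flores-Bazán for pseudomonotone, cone-convex generalized vector equilibrium problems in reflexive Banach spaces, under their continuity and recession hypotheses. The solution set is nonempty and sequentially weakly closed, and an example shows that "sequentially" cannot be omitted.

*Keywords:* Generalized vector equilibrium problems; Recession cones; Intersections of convex sets

## 1. Introduction and formulations

Vector optimization problems and vector variational inequalities are both special cases of the following model. Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $Y$ be a real normed space, $C\neq Y$ a closed convex cone in $Y$ with nonempty interior, and $F:K\times K\to 2^Y\setminus\{\emptyset\}$ a multivalued map. The *generalized vector equilibrium problem* (GVEP) is to

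$$\text{find}\quad \bar x\in K\quad\text{such that}\quad F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset,\quad\forall y\in K. \tag{1.1}$$

We write $E_p$ for its solution set. The associated dual problem is to

$$\text{find}\quad \bar x\in K\quad\text{such that}\quad F(y,\bar x)\cap\operatorname{int}C=\emptyset,\quad\forall y\in K. \tag{1.2}$$

Extending the single-valued theory of [5], Ansari and Flores-Bazán [1, Theorem 3.3] showed that (1.1) is solvable when $F$ is pseudomonotone, is $C$-convex in its second variable, and satisfies certain diagonal, continuity and recession conditions. Their proof solves (1.2) on bounded parts of $K$ by Fan's version [4] of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, which is equivalent to Brouwer's theorem and to Sperner's lemma. The same tool underlies later work on weak vector equilibria; see, for example, [9].

Some related problems are known not to need it. The KKM lemma for *convex* sets is elementary; see Klee [8], Granas and Lassonde [7] and Ben-El-Mechaiekh [2]. Quah [12] and Maćkowiak [10] obtained competitive equilibria without fixed point theorems under forms of the weak axiom of revealed preference. The convex KKM lemma suffices for real-valued bifunctions. For vector-valued ones, however, the points satisfying (1.2) for a given $y$ need not form a convex set. We know of no earlier proof of the theorem of [1] that avoids results equivalent to Brouwer's.

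In this paper we give such a proof. The observation behind it is that a direction of improvement at a point remains one at all points behind it on the same line. Convex sets with this property have a common point as soon as they have common points locally, and this can be shown by minimizing one convex function. The same observation gives the passage from (1.2) to (1.1) and identifies the recession direction, two steps that take separate computations in [1]. The only results we quote are the standard facts on the weak topology listed in Proposition 2.1.

Several ingredients are borrowed. The truncation of $K$ by balls is that of [1,5]. The passage from (1.2) to (1.1) is Minty's device [11], and the step from a truncated solution to a global one goes back at least to Blum and Oettli [3]. Minimizing the largest distance to a family of convex sets is familiar from convex KKM theory [7], and directions that improve throughout a ball appear in Goldstein's descent method [6]. To our knowledge, the enlargement of balls in Theorem 3.1 and its application to GVEP are new.

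Section 2 fixes the terminology. Section 3 contains the intersection theorem and the proof of the existence theorem.

## 2. Preliminaries

We put $W=Y\setminus(-\operatorname{int}C)$ and recall that

$$C+\operatorname{int}C\subseteq\operatorname{int}C,\qquad C\cap(-\operatorname{int}C)=\emptyset .$$

The segments $[x,y]$, $]x,y]$ and $]x,y[$ consist of the points $(1-t)x+ty$ with $t$ in $[0,1]$, $]0,1]$ and $]0,1[$, respectively. With $\rightharpoonup$ denoting weak convergence, the recession cone of $K$ is

$$K^\infty=\{v\in X:\ t_nx_n\rightharpoonup v\text{ for some }t_n\downarrow0\text{ and }x_n\in K\}.$$

The following facts are classical consequences of Mazur's theorem, reflexivity and the Eberlein–Šmulian theorem.

**Proposition 2.1.** *In $X$, closed convex sets are weakly closed, bounded sequences have weakly convergent subsequences, and bounded sequentially weakly closed sets are weakly compact.*

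**Definition 2.1** ([1]). A map $S:K\to2^Y\setminus\{\emptyset\}$ is

(i) *$C$-convex* if $(1-t)S(x)+tS(y)\subseteq S((1-t)x+ty)+C$ for all $x,y\in K$ and $t\in[0,1]$;

(ii) *weakly lower semicontinuous* if, whenever $x_n\rightharpoonup x$ in $K$ and $a\in S(x)$, there are $a_n\in S(x_n)$ with $a_n\to a$ in norm.

## 3. Existence of a solution of GVEP

We begin with the abstract result that takes the place of Fan's lemma. For a subset $L$ of a Euclidean space, write $L(x,r)=\{p\in L:\ |p-x|\le r\}$.

**Theorem 3.1.** *Let $L$ be a nonempty compact convex subset of a Euclidean space. Let $D(p)$, $p\in L$, be closed convex subsets of $L$ such that*

(D1) *if $p,y\in L$, $z\in\,]p,y[$ and $y\in D(z)$, then $y\in D(p)$;*

(D2) *for some $r>0$, the set $Z(x,r):=\bigcap_{p\in L(x,r)}D(p)$ is nonempty for every $x\in L$.*

*Then $\bigcap_{p\in L}D(p)\ne\emptyset$.*

**Proof.** Rescale so that $\operatorname{diam}L\le1$. If $r\ge1$ there is nothing to prove. Otherwise put

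$$t=r^2/2,\qquad s=r^3/8,\qquad R=\sqrt{r^2+s^2}.$$

We show that (D2) holds with $R$ in place of $r$. This suffices, since finitely many repetitions give a radius of at least $1$.

Fix $x\in L$ and take it as the origin. The set $S=Z(0,r-s)$ is nonempty, compact and convex. Let $y$ minimize over $S$ the $1$-Lipschitz function

$$h(\xi)=\sup_{p\in L(0,R)}\operatorname{dist}(\xi,D(p)),$$

and put $m=h(y)\in[0,1]$. By (D2), applied at the point $sy\in L$, we can choose $w\in Z(sy,r)$. Since $L(0,r-s)\subseteq L(sy,r)$, we have $w\in S$.

We claim that *for every $p\in L(0,R)$, the set $D(p)$ contains $w$ or $y$*. If $\langle p,y\rangle\ge t$, then

$$|p-sy|^2\le R^2-2st+s^2=r^2-2s(t-s)\le r^2,$$

so $w\in D(p)$. If $\langle p,y\rangle<t$, then $z=p+t(y-p)$ satisfies

$$|z|^2=(1-2t)|p|^2+2t\langle p,y\rangle+t^2|y-p|^2\le(1-2t)R^2+3t^2\le R^2-t^2=(r-s)^2,$$

because $R^2\ge 2t$ and $t^2=2rs$. Hence $y\in D(z)$, and $y\in D(p)$ by (D1). This proves the claim.

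Now let $y'=y+\frac m2(w-y)\in S$ and $p\in L(0,R)$. If $y\in D(p)$, then $\operatorname{dist}(y',D(p))\le m/2$. If $w\in D(p)$, then convexity gives $\operatorname{dist}(y',D(p))\le(1-m/2)m$. Thus

$$m\le h(y')\le(1-m/2)m,$$

which forces $m=0$. As the sets $D(p)$ are closed, $y\in Z(0,R)$. $\square$

We turn to problem (1.1). The assumptions on $F$ are those of [1].

**Hypothesis (H1).** For all $x,y\in K$:

($f_0$) $F(x,x)\subseteq C\cap(-C)$;

($f_1$) $F(x,y)\cap(-\operatorname{int}C)=\emptyset$ implies $F(y,x)\cap\operatorname{int}C=\emptyset$;

($f_2$) $F(x,\cdot)$ is $C$-convex;

($f_3$) $\{\xi\in[x,y]:\ F(\xi,y)\cap(-\operatorname{int}C)=\emptyset\}$ is closed;

($f_4$) $F(x,\cdot)$ is weakly lower semicontinuous.

For $x,y\in K$, set

$$P(x)=\{\xi\in K:\ F(x,\xi)\cap(-\operatorname{int}C)\ne\emptyset\},\qquad Q(y)=\{\xi\in K:\ F(y,\xi)\cap\operatorname{int}C\neq\emptyset\}.$$

Thus $P(x)$ consists of the points that improve on $x$, and $x\in E_p$ means that $P(x)=\emptyset$. In this notation ($f_1$) reads

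$$x\in Q(y)\ \Longrightarrow\ y\in P(x). \tag{3.1}$$

**Proposition 3.1.** *Assume* (H1) *and let $x,y,u\in K$.*

(a) *$x\notin P(x)$. If $y\in P(x)$ and $F(x,u)$ meets $-C$, then $]u,y]\subseteq P(x)$. In particular, $P(x)$ is convex and contains $]x,y]$ whenever it contains $y$.*

(b) *If $z\in\,]x,y[$ and $y\in P(z)$, then $x\in Q(z)$ and $z\in P(x)$.*

(c) *If $y\in P(x)$, then $x\in Q(z)$ for some $z\in\,]x,y[$.*

(d) *$K\setminus Q(y)$ is sequentially weakly closed.*

**Proof.** (a) The first assertion follows from ($f_0$). Take $a\in F(x,y)\cap(-\operatorname{int}C)$, $b\in F(x,u)\cap(-C)$ and $t\in\,]0,1]$. By ($f_2$), the set $F(x,(1-t)u+ty)$ meets $(1-t)b+ta-C\subseteq-\operatorname{int}C$. The particular cases are $u\in P(x)$ and $u=x$.

(b) Write $z=(1-t)x+ty$ with $0<t<1$, and take $a\in F(z,y)\cap(-\operatorname{int}C)$ and $b\in F(z,x)$. By ($f_2$) and ($f_0$), $(1-t)b+ta\in C$, so $b\in\operatorname{int}C$. Hence $x\in Q(z)$, and $z\in P(x)$ by (3.1).

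(c) By ($f_3$), $y\in P(z)$ for all $z\in\,]x,y[$ close enough to $x$. Apply (b).

(d) Let $x_n\rightharpoonup x$ in the weakly closed set $K$. If $F(y,x)$ meets the open set $\operatorname{int}C$, then by ($f_4$) so does $F(y,x_n)$ for large $n$. $\square$

**Theorem 3.2.** *Assume* (H1) *and let $B\subseteq K$ be nonempty, closed, convex and bounded. Then $P(x)\cap B=\emptyset$ for some $x\in B$.*

**Proof.** Suppose not. By Proposition 3.1(c), the sets $B\setminus Q(b)$, $b\in B$, have empty intersection. They are weakly compact by Propositions 3.1(d) and 2.1. Hence $B\subseteq Q(b_1)\cup\dots\cup Q(b_n)$ for some $b_1,\dots,b_n\in B$.

Let $L$ be the convex hull of the $b_i$, and give its linear span a Euclidean norm. The sets $Q(b_i)\cap L$ form a relatively open cover of the compact set $L$. So there is $\varepsilon>0$ such that each $L(x,2\varepsilon)$, $x\in L$, lies in some $Q(b_i)$. For $p,q\in L$ define

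$$A(q)=\{y\in L:\ [q,y]\cap P(q)\neq\emptyset\},\qquad D_0(p)=\bigcap_{q\in L(p,\varepsilon)}A(q),\qquad D(p)=\overline{D_0(p)}.$$

By Proposition 3.1(a), a point $y\in L$ belongs to $A(q)$ exactly when $q+t(y-q)$ lies in the convex set $P(q)$ for all small $t>0$. Hence $A(q)$ is convex, and so is $D(p)$. Moreover, for $q,y\in L$,

$$q'\in\,]q,y[\ \text{ and }\ y\in A(q')\quad\Longrightarrow\quad y\in A(q). \tag{3.2}$$

Indeed, a point $\xi\in[q',y]\cap P(q')$ differs from $q'$, so $q'\in\,]q,\xi[$, and Proposition 3.1(b) gives $q'\in P(q)$.

To verify (D1), let $z=(1-t)p+ty$ with $0<t<1$ and $y\in D(z)$. Take any $y'\in D_0(z)$ with $|y'-y|\le\varepsilon$. For each $q\in L(p,\varepsilon)$, the point $q'=(1-t)q+ty'$ lies in $L(z,\varepsilon)$. Therefore $y'\in A(q')$, and $y'\in A(q)$ by (3.2). Thus $y'\in D_0(p)$, and letting $y'\to y$ gives $y\in D(p)$.

Condition (D2) holds with $r=\varepsilon$: if $L(x,2\varepsilon)\subseteq Q(b_i)$, then (3.1) gives $b_i\in D_0(p)$ for all $p\in L(x,\varepsilon)$.

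By Theorem 3.1, some $y\in L$ belongs to every $D(p)$, and in particular to $D(y)$. Hence there is a point $q\in D_0(y)\cap L(y,\varepsilon)$. Then $q\in A(q)$, that is, $q\in P(q)$, contrary to Proposition 3.1(a). $\square$

For unbounded $K$ we use the cone introduced in [1],

$$R_1=\bigcap_{y\in K}\{v\in K^\infty:\ 0\in F(y,y+\lambda v)+W,\ \forall\lambda>0\}.$$

**Theorem 3.3** (Ansari and Flores-Bazán [1, Theorem 3.3]). *Assume* (H1) *and the following condition:*

($*$) *Whenever a sequence $\{x_k\}$ in $K$ satisfies*

- *$\|x_k\|\to\infty$ and $x_k/\|x_k\|\rightharpoonup v$ for some $v\in R_1$, and*
- *for each $y\in K$, $F(x_k,y)\subseteq W$ for all sufficiently large $k$,*

*there is $u\in K$ with $\|u\|<\|x_k\|$ and $F(x_k,u)\subseteq-C$ for all sufficiently large $k$.*

*Then $E_p$ is nonempty and sequentially weakly closed.*

**Proof.** By (3.1) and Proposition 3.1(c), $E_p=\bigcap_{y\in K}(K\setminus Q(y))$. This set is sequentially weakly closed by Proposition 3.1(d).

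Suppose that $E_p=\emptyset$. For large $k\in\mathbb N$, the set $K_k=\{x\in K:\|x\|\le k\}$ is nonempty, and Theorem 3.2 gives $x_k\in K_k$ with $P(x_k)\cap K_k=\emptyset$. Then

$$F(x_k,u)\cap(-C)=\emptyset\quad\text{for all }u\in K\text{ with }\|u\|<k. \tag{3.3}$$

Otherwise, choosing $y\in P(x_k)$, we would obtain from Proposition 3.1(a) a segment $]u,y]\subseteq P(x_k)$ that meets $K_k$.

By ($f_0$), we cannot have $u=x_k$ in (3.3), so $\|x_k\|=k$. Pass to a subsequence along which $x_k/k\rightharpoonup v\in K^\infty$. Fix $y\in K$ and $\lambda>0$. For $k>\max\{\|y\|,\lambda\}$ we have $F(x_k,y)\subseteq W$ and

$$z_k:=\Big(1-\frac\lambda k\Big)y+\frac\lambda k\,x_k\ \in\ ]x_k,y[\ \subseteq K_k .$$

Since $z_k\notin P(x_k)$, Proposition 3.1(b) gives $y\notin P(z_k)$, and so $z_k\notin Q(y)$ by (3.1). As $z_k\rightharpoonup y+\lambda v$, Proposition 3.1(d) yields $y+\lambda v\in K\setminus Q(y)$. In other words, the nonempty set $F(y,y+\lambda v)$ lies in $-W$. Hence $v\in R_1$.

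Condition ($*$) now applies to the subsequence and produces a point $u$ that contradicts (3.3). $\square$

**Remark 3.1.**

(a) From the conclusion of ($*$), the proof needs only one index $k$ and one $u\in K$ with $\|u\|<\|x_k\|$ for which $F(x_k,u)$ meets $-C$. In particular, $u$ may depend on $k$.

(b) In [1], the relation $v\in R_1$ is obtained by passing to the limit in $F(y,z_k)\cap(-W)\ne\emptyset$. Lower semicontinuity alone preserves inclusion in a closed set, but not intersection with it. Proposition 3.1(b) supplies the inclusion $F(y,z_k)\subseteq-W$, which justifies the limit.

The conclusion of [1, Theorem 3.3] is worded as "weakly closed". The property established there is the sequential one; compare condition (A2) and Remark 3.2(b) of [1]. The next example shows that the statement is false for closedness in the weak topology. It also shows that the sets $K\setminus Q(y)$ need not be convex.

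**Example 3.1.** Let $X=Y=\mathbb R\times\ell^2$ and $C=\{(\alpha,\xi):\alpha\ge\|\xi\|\}$. Define the compact injective operator $\Lambda$ on $\ell^2$ by $\Lambda e_n=e_n/n$, and put

$$T(\alpha,\xi)=(\alpha,\Lambda\xi),\qquad K=T^{-1}(C),\qquad F(x,y)=\{T(y-x)\}.$$

Conditions ($f_0$)–($f_3$) are immediate, ($f_4$) holds because $T$ is compact, and ($*$) holds with $u=0$. If $Tx\in\operatorname{int}C$, then $0\in P(x)$. Conversely, if $y\in P(x)$, then $Tx\in Ty+\operatorname{int}C\subseteq\operatorname{int}C$. Therefore

$$E_p=K\setminus Q(0)=\{(\alpha,\xi):\ \alpha=\|\Lambda\xi\|\}.$$

This set contains $(1,e_1)$ and $(1,-e_1)$ but not $(1,0)$, so it is not convex. Every weak neighborhood of $0$ in $\ell^2$ contains a line through $0$, and hence a point $\xi$ with $\|\Lambda\xi\|=1$. Thus $(1,0)$ lies in the weak closure of $E_p$, and $E_p$ is not closed in the weak topology.

## References

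[1] Q.H. Ansari, F. Flores-Bazán, Recession methods for generalized vector equilibrium problems, J. Math. Anal. Appl. 321 (2006) 132–146.

[2] H. Ben-El-Mechaiekh, Intersection theorems for closed convex sets and applications, arXiv:1501.05813.

[3] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[4] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[5] F. Flores-Bazán, F. Flores-Bazán, Vector equilibrium problems under asymptotic analysis, J. Global Optim. 26 (2003) 141–166.

[6] A.A. Goldstein, Optimization of Lipschitz continuous functions, Math. Programming 13 (1977) 14–22.

[7] A. Granas, M. Lassonde, Sur un principe géométrique en analyse convexe, Studia Math. 101 (1991) 1–18.

[8] V.L. Klee, On certain intersection properties of convex sets, Canad. J. Math. 3 (1951) 272–275.

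[9] S. László, A primal-dual approach of weak vector equilibrium problems, Open Math. 16 (2018), doi:10.1515/math-2018-0028; arXiv:1704.06946.

[10] P. Maćkowiak, The existence of equilibrium without fixed-point arguments, MPRA Paper No. 42044, 2010.

[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[12] J.K.-H. Quah, The existence of equilibrium when excess demand obeys the weak axiom, J. Math. Econom. 44 (2008) 337–343.
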